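# IDENTIFIABILITY OF GENERALISED SHOT NOISE COX PROCESSES WITH GAUSSIAN CLUSTERS

Claude

*Autonomous unpublished manuscript*

### Abstract

A generalised shot noise Cox process on $\mathbb R^d$ may have both a non-Poisson centre process and random bandwidths. We ask whether these two ingredients can be confounded when the kernel is isotropic Gaussian. Suppose that the marked centre process is stationary, that the Cox process has finite intensity, and that clusters with the same centre and bandwidth are merged. Let $N$ be the number of centres in a unit cube. We prove that the law of the Cox process determines the joint law of centres, bandwidths and cluster intensities, among models with $\mathrm E N^{1/2}<\infty$ if $d=1$, with $\mathrm E N<\infty$ if $d=2$, and with $\mathrm E N^p<\infty$ for some $p>16d$ if $d\ge3$. The marks may be unbounded and may depend on the centres. Local finiteness alone does not suffice: in every dimension, the stationary Poisson process is a process of this kind, with bandwidths in any prescribed interval and $\mathrm E N^p<\infty$ for all $p<\frac12$. The exponent $\frac12$ is therefore sharp on the line.

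*Keywords:* Cluster process; Cox process; Gaussian mixture; identifiability; Thomas process; Turán–Nazarov inequality; variation diminution

2020 Mathematics Subject Classification: Primary 60G55; 62M30. Secondary 62E10; 35K05

## 1. Introduction

Cox cluster processes are often fitted in order to learn about unobserved centres: how many there are, whether they repel each other, and how far their offspring spread. This presupposes that the distribution of the observed points determines these features. The present paper examines that presupposition for the generalised shot noise Cox processes (GSNCPs) of Møller and Torrisi [12].

Let $\varphi_t$ be the centred normal density on $\mathbb R^d$ with covariance $t$ times the identity. We consider a Cox process $X$ with driving field

$$Z(x)=\sum_j\gamma_j\,\varphi_{b_j^2}(x-c_j),\tag{1}$$

where $\Phi=\{(c_j,b_j,\gamma_j)\}$ is a stationary marked point process of centres, bandwidths and cluster intensities. Our question is whether the law of $X$ determines the law of $\Phi$.

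The question arises only when both extensions made in [12] of the shot noise Cox processes of [11] are used together. Among Poisson models for $\Phi$, the intensity measure of $\Phi$ can be read off from the Lévy measure of the random measure $Z(x)\,dx$. If the bandwidth is a known constant, deconvolution recovers $\Phi$ from $Z$. In a general GSNCP neither argument is available. Indeed, the identity $\varphi_{s+t}=\varphi_s*\varphi_t$ suggests that a wide cluster might be traded for a suitably arranged family of narrower ones.

We show that this trade is impossible under a moment condition on the number of centres in a unit cube (Theorem 1). In the plane, the condition is simply that the centres have finite intensity. On the other hand, there are locally finite stationary centre processes for which $Z$ is constant, so that $X$ is Poisson (Theorem 2). For $d=1$ the two results meet at the moment of order $\frac12$. For $d\ge2$ a gap remains between them.

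The closest earlier work concerns mixture distributions. Finite Gaussian mixtures are identifiable [17], [19], whereas general location–scale mixtures are not [16]; Le *et al.* [9] trace this failure to the heat equation. Nguyen and Nguyen [15] study one-dimensional mixtures whose parameters lie in a prescribed compact set. They prove identifiability when the set of scales has empty interior, which covers countable compact parameter sets, and they describe the invisible signed mixing measures through Brownian exit distributions. These results do not apply to (1). Here the mixing measure has infinite mass and unbounded support, and already for independent marks the bandwidths may be dense in $(0,\infty)$. We replace restrictions on where the parameters lie by a restriction on how many there are.

Section 2 gives motivation, assumptions and examples. Section 3 proves identifiability, first for $d\le2$ and then for $d\ge3$. Section 4 constructs the representation of the Poisson process, and Section 5 lists what is left open.

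## 2. Background

### 2.1. Motivation

Three uses of GSNCPs lead to the question.

(a) Repulsive centre processes have been proposed as alternatives to Poisson centres [18], [13]. A finding of repulsion is meaningful only if a different distribution of the bandwidths could not have produced the same process.

(b) Section 2.1 of [12] observes that random bandwidths and random cluster intensities offer comparable flexibility in modelling $Z$. One would like to know whether they ever give the same model.

(c) In Kingman's model of a reproducing population [7], the mean number of offspring of an individual may depend on the whole current generation. If the dispersal variance may also depend on it, can the population regulate itself so that the next generation is Poisson?

### 2.2. Assumptions and other preliminaries

Stationarity refers to translations of the centres, with the marks carried along. By a *Gaussian GSNCP* we mean a Cox process driven by (1), where $\Phi$ is stationary, $b_j,\gamma_j>0$, the pairs $(c_j,b_j)$ are distinct, and

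$$\rho=\mathrm E\sum_{c_j\in[0,1)^d}\gamma_j<\infty,\qquad N=\operatorname{card}\{j:c_j\in[0,1)^d\}<\infty\quad\text{almost surely (a.s.)}.$$

Thus $\rho$ is the intensity of $X$. Distinctness only removes the trivial ambiguity of splitting one cluster into two with the same centre and bandwidth.

**Condition 1.** If $d=1$, then $\mathrm EN^{1/2}<\infty$. If $d=2$, then $\mathrm EN<\infty$. If $d\ge3$, then $\mathrm EN^p<\infty$ for some $p>16d$.

We use the following standard facts. The Lebesgue measure of a set $E$ is written $|E|$.

(F1) Call a signed measure $\nu$ *tempered* if $\int(1+|x|)^{-d-1}\,d|\nu|<\infty$. A stationary random signed measure whose total variation has finite intensity is a.s. tempered. If $\nu$ is tempered and $s>0$, then $\varphi_s*\nu$ is entire and $\varphi_s*|\nu|(x)\le C(1+|x|)^{d+1}$. By the Fourier transform, $\varphi_s*\nu=0$ implies $\nu=0$.

(F2) A signed measure on $\mathbb R$ has at most $r$ *sign changes* if $\mathbb R$ splits into $r+1$ intervals, possibly degenerate, on each of which it has constant sign. Convolution with $\varphi_s$ does not increase the number of sign changes of a measure of polynomial growth [6].

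(F3) If $Q$ is a polynomial of degree at most $m$ and $E$ is a measurable subset of an interval $I$, then $\sup_I|Q|\le(4|I|/|E|)^m\sup_E|Q|$ (Remez). Each coefficient of $Q$ has modulus at most $(1+\sqrt2)^m\sup_{[-1,1]}|Q|$ (Bernstein). See [2].

(F4) If $q(s)=\sum_{k=1}^n\beta_ke^{w_ks}$ with $\beta_k,w_k\in\mathbb C$, and $E\subset I$ are as above, then

$$\sup_I|q|\le e^{|I|\max_k|\operatorname{Re}w_k|}\,(A_0|I|/|E|)^{n-1}\sup_E|q|,$$

where $A_0$ is an absolute constant. This is the Turán–Nazarov inequality [14].

### 2.3. Examples

**Example 1.** If the centres form a stationary Poisson, determinantal or locally stable Gibbs process, then $N$ has moments of all orders. Condition 1 then holds in every dimension, however the marks are attached. With the Gaussian kernel and $\rho<\infty$, this includes the generalised Neyman–Scott processes of [12] with such centres, and shot noise G Cox processes with fixed parameters and negative index.

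**Example 2.** The choice of kernel matters. Let $d=1$, take the uniform kernel on $[-b,b]$, and put equal cluster intensities on a uniformly shifted copy of $2b\mathbb Z$. Then $X$ is Poisson for every $b$. Corollary 1 below shows that Gaussian clusters cannot fit together in this way under Condition 1.

## 3. Identifiability

### 3.1. The main result

The key step is a statement about sums with weights of both signs. It is proved in Sections 3.2 and 3.3.

**Proposition 1.** *Let $\mu=\{(c_j,t_j,a_j)\}$ be a stationary marked point process, with $t_j>0$, real $a_j\ne0$, and distinct pairs $(c_j,t_j)$. Suppose that its centres satisfy Condition 1, that $\kappa=\mathrm E\sum_{c_j\in[0,1)^d}|a_j|<\infty$, and that a.s.*

$$\sum_ja_j\varphi_{t_j}(x-c_j)=0\quad\text{for almost every }x.\tag{2}$$

*Then $\mu$ is a.s. empty.*

**Theorem 1.** *Let $X$ and $X'$ be Gaussian GSNCPs whose marked centre processes $\Phi$ and $\Phi'$ both satisfy Condition 1. If $X$ and $X'$ have the same law, then so do $\Phi$ and $\Phi'$. Moreover, $\Phi$ is a.s. a measurable function of $Z$.*

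*Proof.* The law of a Cox process determines that of its driving measure [8, Theorem 13.7]. We may therefore couple $\Phi$ and $\Phi'$ so that they have a common driving measure and are conditionally independent given it. The map $\Phi\mapsto Z$ commutes with translations, so this coupling is jointly stationary.

Let $\mu$ list the atoms and weights of the signed measure

$$\sum_j\gamma_j\delta_{(c_j,b_j^2)}-\sum_j\gamma'_j\delta_{(c'_j,b_j'^2)}.$$

It has at most $N+N'$ centres in the unit cube and satisfies (2). By Proposition 1, $\Phi=\Phi'$ a.s.

Taking $\Phi'$ to have the law of $\Phi$, we see that two conditionally independent copies of $\Phi$ given $Z$ coincide. Hence the conditional law is degenerate. ∎

**Corollary 1.** *Let $X$ be a Gaussian GSNCP satisfying Condition 1. Then $X$ is isotropic only if $\Phi$ is isotropic, and $X$ is a mixed Poisson process only if $\Phi$ is a.s. empty.*

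*Proof.* For the first claim, apply Theorem 1 to $\Phi$ and a rotation of $\Phi$. If $X$ is mixed Poisson, then $Z$ is constant in space. So $\Phi$ and any fixed translate of it are jointly stationary and have the same field. By Proposition 1, $\Phi$ is a.s. invariant under all rational translations. As $N<\infty$, it is empty. ∎

**Remark 1.** Under Condition 1, Theorem 1 excludes the confounding described in points (a) and (b) of Section 2.1. Corollary 1 answers (c). For example, if a stationary planar population has finite intensity, no translation-equivariant choice of offspring means and isotropic Gaussian dispersal variances makes the next generation a stationary Poisson process of positive intensity.

### 3.2. Dimensions one and two

We first show that the wider components of a finite Gaussian sum cannot be cancelled very accurately by the narrower ones. The counting of sign changes is the argument of Kalai, Moitra and Valiant [5]. To turn it into a lower bound, we insert a perturbation that does not alter the count.

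**Lemma 1.** *Let $d=1$ and $t>0$, let $q$ be a real polynomial of degree at most $k$, and put*

$$G=\varphi_t*q+\sum_{j=1}^na_j\varphi_{t_j}(\cdot-u_j),\qquad W_G=q+\sum_{j:\,t_j>t}a_j\varphi_{t_j-t}(\cdot-u_j),$$

*where $a_j,u_j\in\mathbb R$ and $t_j>0$. Let $m>k+2n$ be an integer, $R=\sqrt{mt}$, and $x_i=iR/m$ for $0\le i\le m$. If $|W_G|\ge\eta>0$ on a set $E\subset[0,R]$ with $|E|\ge R/2$, then*

$$\max_i|G(x_i)|\ge\eta\,C_0^{-m},$$

*where $C_0>1$ is an absolute constant.*

*Proof.* Let $\psi$ be measurable with $|\psi|\le\frac12\eta\mathbf 1_E$. We claim that $G+\varphi_t*\psi$ has at most $k+2n$ sign changes.

Take $T$ larger than $t$ and all the $t_j$, and write $q=\varphi_{T-t}*q_T$, where $q_T$ is a polynomial of degree at most $k$. Start from $q_T$ and let a level decrease from $T$ to $0$, convolving with $\varphi_s$ whenever the level drops by $s$. On reaching level $t_j$, add the point mass $a_j\delta_{u_j}$. On reaching level $t$, where the current function is $W_G$, add $\psi$ before any point masses.

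The result is $G+\varphi_t*\psi$. By (F2), the convolutions create no sign changes. Each point mass creates at most two, and $W_G+\psi$ has the same sign as $W_G$. This proves the claim.

As $\psi$ varies, the vectors $(\varphi_t*\psi(x_i))_{i=0}^m$ form a compact convex set. Its support function at $\beta\in\mathbb R^{m+1}$ is $\frac12\eta\int_E|U|$, where

$$U(y)=\sum_i\beta_i\varphi_t(y-x_i)=(2\pi t)^{-1/2}e^{-y^2/2t}\,Q(e^{y/R}),\qquad Q(u)=\sum_i\beta_ie^{-x_i^2/2t}u^i.$$

Let $S$ be a median of $|Q(e^{y/R})|$ over $E$. Since $y^2/2t\le m/2$ on $[0,R]$,

$$\int_E|U|\ge\tfrac14(m/2\pi)^{1/2}e^{-m/2}S.$$

Also, $|Q|\le S$ on a subset of $[1,e]$ of measure at least $\frac14$. Applying (F3) with $I=[-1,e]$ gives

$$\sum_i|\beta_i|\le(m+1)\,e^{m/2}(1+\sqrt2)^m60^mS.$$

The support function is thus at least $\eta C_0^{-m}\sum_i|\beta_i|$ for an absolute constant $C_0$. Consequently some $\psi$ satisfies $\varphi_t*\psi(x_i)=(-1)^i\eta C_0^{-m}$ for all $i$. If the conclusion failed, $G+\varphi_t*\psi$ would have at least $m$ sign changes, contradicting the claim. ∎

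*Proof of Proposition 1 for $d\le2$.* The hypotheses pass to almost every ergodic component. We may therefore suppose that $\mu$ is ergodic and a.s. nonempty, and seek a contradiction. Expectations of sums over $\mu$ are computed by Campbell's formula.

*Step 1: normalisation.* The number $t_*=\inf_jt_j$ is a.s. constant. If $t_*>0$, then (2) and (F1) show that

$$\sum_{t_j=t_*}a_j\delta_{c_j}+\sum_{t_j>t_*}a_j\varphi_{t_j-t_*}(x-c_j)\,dx=0.$$

The atomic part must vanish, so no $t_j$ equals $t_*$, and we may replace each $t_j$ by $t_j-t_*$. From now on $\inf_jt_j=0$.

Put $f_t=\sum_{t_j>t}a_j\varphi_{t_j}(\cdot-c_j)$, which is entire by (F1), and let $D=\{t>0:\mathrm E|f_t(0)|>0\}$.

Suppose that $D$ missed an interval $(0,\varepsilon)$. Then a.s. $f_t\equiv0$ for all rational $t<\varepsilon$. Taking differences and limits, $\sum_{t_j=s}a_j\varphi_s(\cdot-c_j)\equiv0$ for every $s<\varepsilon$. By (F1) there would be no $t_j<\varepsilon$, which is false.

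Since $t\mapsto f_t(0)$ is right-continuous in $L^1$, it follows that $|D\cap(0,\varepsilon)|>0$ for every $\varepsilon>0$. For $t\in D$, ergodicity gives $f_t\not\equiv0$ a.s. Its zero set is then Lebesgue null, and stationarity gives $f_t(0)\ne0$ a.s.

*Step 2: restriction to a line.* In the rest of this proof, $\varphi$ is one-dimensional. If $d=2$, write $c_j=(u_j,v_j)$ and $\tilde a_j=a_j\varphi_{t_j}(v_j)$. If $d=1$, put $u_j=c_j$, $v_j=0$ and $\tilde a_j=a_j$. In both cases $\mathrm E\sum_{u_j\in[0,1)}|\tilde a_j|=\kappa$. By (2) and stationarity,

$$\sum_j\tilde a_j\varphi_{t_j}(x-u_j)=0\quad\text{a.s., for each fixed }x\in\mathbb R.\tag{3}$$

Define the stationary function

$$W(x)=\sum_{t_j>t}\tilde a_j\varphi_{t_j-t}(x-u_j).$$

We claim that, for almost every $t$, it is a.s. entire. The terms with $t_j>2t$ are covered by (F1). For the others, fix an integer $A\ge1$ and consider complex $x$ with $|x|\le A$.

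If $|u_j|\ge4A$, then $|\varphi_{t_j-t}(x-u_j)|\le Ce^{-u_j^2/8t}$, and these terms converge uniformly. If $d=1$, only finitely many terms remain. If $d=2$, then $\mathrm EN<\infty$ gives

$$\int_0^\infty\mathrm E\operatorname{card}\{j:|u_j|<4A,\ |t_j-t|\le(1+|v_j|)^{-3/2}\}\,dt<\infty.$$

So for almost every $t$, a.s., all but finitely many of the remaining terms have $t_j-t>(1+|v_j|)^{-3/2}$. These are bounded by

$$C|a_j|\,(1+|v_j|)^{3/4}\exp\{\tfrac12A^2(1+|v_j|)^{3/2}-v_j^2/4t\},$$

and the sum of these bounds over $|u_j|<4A$ has finite mean. The claim follows.

For such a $t$ in $D$ we have $\varphi_t*W(0)=f_t(0)\ne0$. Thus $W$ has only isolated zeros, and $W(0)\ne0$ a.s.

*Step 3: truncation.* Fix an absolute constant $M>1$ so large that

$$(16/M)^{1/4}\le\frac1{2C_0},\qquad\exp\Big\{-\frac{(M-1)^2}{2(M+1)}\Big\}\le\frac1{2C_0}.$$

Fix $t\in D$ as in Step 2. If $d=2$, take it so small that $16M^2t\,\mathrm EN\le\frac12$. Choose $\eta>0$ with $\mathrm P(|W(0)|<2\eta)\le1/100$.

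For a large even integer $m$, put $k=m/2$, $R=\sqrt{mt}$, $T=(M+1)t$, and

$$J=\{j:t_j\le T,\ |u_j|\le MR,\ |v_j|\le MR\},\qquad n=\operatorname{card}J.$$

Let $\omega$ be the part of $W$ coming from $t_j>T$, and let $q$ be its Taylor polynomial at $0$ of degree $k-1$. Form $G$ and $W_G$ as in Lemma 1 from $q$ and the triples $(u_j,t_j,\tilde a_j)$, $j\in J$.

The Hermite polynomial formula gives $\|\varphi_s^{(k)}\|_1\le(k!)^{1/2}s^{-k/2}$. Hence $\mathrm E|\omega^{(k)}(y)|\le\kappa(k!)^{1/2}(Mt)^{-k/2}$, and Taylor's formula yields

$$\mathrm E|\omega(y)-q(y)|\le\kappa\Big(\frac{ey^2}{kMt}\Big)^{k/2},\qquad y\in\mathbb R.$$

Let $x\in[0,R]$. A normal variable with mean $x$ and variance $t$ has $L^k$ norm at most $R+\sqrt{kt}=(1+\sqrt2)\sqrt{kt}$. Since $e(1+\sqrt2)^2<16$, both $\mathrm E|(\omega-q)(x)|$ and $\mathrm E|\varphi_t*(\omega-q)(x)|$ are at most $\kappa(16/M)^{m/4}$.

By the normal tail bound, the terms with $t_j\le T$ and $j\notin J$ contribute at most $4\kappa\exp\{-(M-1)^2R^2/2T\}$ in absolute mean, both to (3) and to $W(x)$. Therefore

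$$\mathrm E|G(x)|\le5\kappa(2C_0)^{-m},\qquad\mathrm E|W(x)-W_G(x)|\le5\kappa(2C_0)^{-m},\qquad0\le x\le R.\tag{4}$$

*Step 4: counting.* By (4) and Markov's inequality, with probability tending to one as $m\to\infty$, we have $\max_i|G(x_i)|<\eta C_0^{-m}$, and $|W-W_G|\le\eta$ outside a subset of $[0,R]$ of measure $R/4$. With probability at least $24/25$, we have $|W|\ge2\eta$ outside another such subset. When all this occurs, Lemma 1 forces $k-1+2n\ge m$. Thus

$$\mathrm P(n>m/4)\ge0.9\quad\text{for all large even }m.\tag{5}$$

If $d=2$, then $\mathrm En\le4M^2tm\,\mathrm EN\le m/8$, contradicting (5). If $d=1$, then

$$\mathrm E\min(1,n/m)\le(2MR+3)\,\mathrm E\min(1,N/m)\le C\,\mathrm E\min(m^{1/2},Nm^{-1/2}).$$

The last minimum is at most $N^{1/2}$ and tends to zero. By dominated convergence, (5) is again contradicted. ∎

### 3.3. Higher dimensions

For $d\ge3$ the box $J$ above would contain about $m^{d/2}$ centres, too many for Lemma 1. We work instead in the complex domain, where a narrow tube of centres can be isolated. As in Calderón's method [4], we use complex null directions; along these a Gaussian is a pure exponential. The Turán–Nazarov inequality has been applied to a different linear independence problem in [3].

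For $z,w\in\mathbb C^d$, write $z\cdot w=\sum_kz_kw_k$ and $z^2=z\cdot z$, and let $|z|$ be the Hermitian norm. The next result is deterministic.

**Proposition 2.** *Let $d\ge3$. Let $(c_j,\tau_j)\in\mathbb R^d\times(0,1]$ be a nonempty countable family of distinct pairs, let $a_j\ne0$, and put $g_j(z)=\exp\{-\tau_j(z-c_j)^2\}$. Suppose that, for some $C<\infty$, some $0\le\theta<1/16$, and all $x\in\mathbb R^d$,*

$$\sum_j|a_j|g_j(x)\le C(1+|x|)^{d+1},\qquad\operatorname{card}\{j:|c_j-x|\le1\}\le C(1+|x|)^\theta.\tag{6}$$

*Then $\sum_ja_jg_j$ does not vanish identically on $\mathbb R^d$.*

*Proof.* We have $|g_j(x+iy)|=e^{\tau_j|y|^2}g_j(x)$. By (6), the series therefore defines an entire function. Suppose that it vanishes on $\mathbb R^d$, and hence on $\mathbb C^d$. For a set $S$ of indices, write $f_S=\sum_{j\in S}a_jg_j$.

Fix one index, called $0$, and put $\tau_*=\tau_0/2$. Below, $R$ is large, and $C$ and $\varepsilon$ are positive constants that do not depend on $R$ and may change from line to line. Let

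$$J=\{j:\tau_j\ge\tau_*,\ |c_j|\le4R^2\},\qquad K=\lceil CR^{2\theta}\rceil,\qquad\ell=R^{1/8}.$$

By (6), we may take $K$ so that every unit ball contains at most $K$ centres indexed by $J$. Moreover, $\operatorname{card}J\le R^C$, $|a_j|\le R^C$ for $j\in J$, and $K\log R=o(\ell)$.

If $v^2=0$, then

$$g_j(z+\zeta v)=g_j(z)\exp\{-2\zeta\tau_j\,v\cdot(z-c_j)\},\qquad\zeta\in\mathbb C.\tag{7}$$

Such vectors are supplied by the curve

$$v(s)=\big(1-r(s),\ i(1+r(s)),\ 2s,\ 2s^2,\dots,2s^{d-2}\big),\qquad r(s)=\sum_{k=1}^{d-2}s^{2k},\quad0\le s\le1.$$

Its coordinates are linearly independent polynomials, so it spans $\mathbb C^d$.

*Step 1: blocks.* Join $j,k\in J$ if $|c_j-c_k|+|\tau_j-\tau_k|\le R^{-7}$, and call the connected components *blocks*. A connected set of $K+1$ indices would have its centres in a unit ball. So each block has at most $K$ elements and diameter at most $R^{-6}$.

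In each block $\beta$ choose a representative, and denote its data by $c_\beta,\tau_\beta,g_\beta$. Put

$$h_\beta=f_\beta/g_\beta,\qquad A_\beta=\sup_{|z-c_\beta|\le1}|h_\beta(z)|.$$

We claim that, for each fixed $L>0$, there is a constant $C_L$ such that

$$|h_\beta(z')|\le R^{C_LK}\sup_{|w-z|\le R^{-L}}|h_\beta(w)|,\qquad|z|,|z'|\le R^3.\tag{8}$$

To see this, fix a basis $v_1,\dots,v_d$ of $\mathbb C^d$ with $v_k^2=0$ and $|v_k|\le1/d$. Write $z'-z=\sum_k\zeta_kv_k$, where $|\zeta_k|\le CR^3$. By (7), for $|w|\le CR^3$ the function $\zeta\mapsto h_\beta(w+\zeta v_k)$ is a sum of at most $K$ exponentials, with exponents of modulus at most $CR^{-3}$. Applying (F4) on the segment from $0$ to $\zeta_k$ replaces $\zeta_k$ by a number of modulus at most $R^{-L}$, at the cost of a factor $C(CR^{3+L})^K$. Doing this for each $k$ proves (8).

In particular, $|h_\beta(z)|\le R^{CK}A_\beta$ whenever $|z|\le R^3$.

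*Step 2: a dominant block.* Let $\alpha$ be a block maximising $A_\beta\exp(\tau_\beta R^2-|c_\beta|)$. Put

$$\mathcal M=A_\alpha e^{\tau_\alpha R^2},\qquad r_\beta=|c_\beta-c_\alpha|.$$

For large $R$, the set $\{0\}$ is a block, and $A_\beta\le R^C$ for every block. Comparison with $\{0\}$, and then with a general $\beta$, gives

$$\mathcal M\ge\varepsilon e^{\tau_0R^2},\qquad|c_\alpha|\le2R^2,\qquad A_\beta e^{\tau_\beta R^2}\le\mathcal Me^{r_\beta}.\tag{9}$$

Put $B=(R/d)^{1/2}$. For $\eta\in\mathbb C^{d-1}$ with $\max_k|\eta_k|\le B$, let

$$y(\eta)=\big((R^2-\eta^2)^{1/2},\,\eta\big).$$

Then $y(\eta)^2=R^2$ and $|y_1(\eta)-R|\le1$. Fix $\xi\in\mathbb C^d$ with $|\xi|\le R^{-3}$, and put

$$z(\eta)=c_\alpha+iy(\eta)+\xi,\qquad z_0=c_\alpha+iy(0).$$

For real $\eta$, (6) shows that the terms with $\tau_j<\tau_*$ contribute at most $R^Ce^{\tau_*R^2}$ to the series at $z(\eta)$. Every other term outside $J$ is bounded by $C|c_j|^{d+1}\exp(2R^2-\tau_*|c_j|^2/16)$, and these bounds sum to at most $1$. The whole series is zero, so (9) gives

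$$|f_J(z(\eta))|\le\mathcal Me^{-\varepsilon R^2},\qquad\eta\in[-B,B]^{d-1}.\tag{10}$$

Let $\omega_\beta\in\mathbb R^{d-1}$ consist of the last $d-1$ coordinates of $2\tau_\beta(c_\beta-c_\alpha)$. We have

$$g_\beta(c_\alpha+iy(\eta))=\exp\{\tau_\beta R^2-\tau_\beta r_\beta^2+2i\tau_\beta\,y(\eta)\cdot(c_\beta-c_\alpha)\},$$

and the shift by $\xi$ changes this by a bounded factor. Hence $f_\beta(z(\eta))=e^{i\omega_\beta\cdot\eta}H_\beta(\eta)$, where $H_\beta$ is holomorphic near the polydisc $\max_k|\eta_k|\le B$. On this polydisc, by (8) and (9),

$$|H_\beta|\le R^{CK}\mathcal M\,e^{3r_\beta-\tau_*r_\beta^2}\le R^{CK}\mathcal M\,e^{-\tau_*r_\beta^2/2}.\tag{11}$$

*Step 3: isolating a tube.* The blocks with $r_\beta\le\ell$ and $\|\omega_\beta\|_\infty\le3$ lie in a tube of bounded width and length $O(\ell)$. Together they contain at most $n=\lceil CK\ell\rceil$ indices, and $n\log R=o(\ell^2)$.

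Put $\sigma=\ell^{-2}$. Since $2n\sigma<1$, there is $\Omega\in[1,2]$ such that $|\,\|\omega_\beta\|_\infty-\Omega\,|\ge\sigma$ whenever $r_\beta\le\ell$. Let $S$ be the union of the blocks with $r_\beta\le\ell$ and $\|\omega_\beta\|_\infty<\Omega$. Then $\alpha\subset S$ and $\operatorname{card}S\le n$.

Define

$$F(s)=\frac{\sin\Omega s}{\pi s}\,e^{-\sigma s^2/2B}.$$

If $H$ is holomorphic near the disc $|s|\le B$, and $\omega$ is real with $|\,|\omega|-\Omega\,|\ge\sigma$, then

$$\Big|\int_{-B}^BF(s)e^{i\omega s}H(s)\,ds-\mathbf 1(|\omega|<\Omega)H(0)\Big|\le e^{-\sigma B/2}\sup_{|s|\le B}|H(s)|.\tag{12}$$

Indeed, the integral is the difference, for $\lambda=\omega+\Omega$ and $\lambda=\omega-\Omega$, of the principal values

$$\frac1{2\pi i}\int_{-B}^Be^{i\lambda s-\sigma s^2/2B}H(s)\,\frac{ds}s.$$

For $\lambda\ge\sigma$, close the contour by the semicircle $s=Be^{i\vartheta}$, $0\le\vartheta\le\pi$. There the exponent has real part at most $-\sigma B(\frac12+\sin\vartheta-\sin^2\vartheta)\le-\sigma B/2$. For $\lambda\le-\sigma$, use the lower semicircle. Each principal value thus equals $\frac12\operatorname{sign}(\lambda)H(0)$, with error at most $\frac12e^{-\sigma B/2}\sup|H|$. This proves (12).

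Now integrate $f_J(z(\eta))$ against $\prod_kF(\eta_k)$ over $[-B,B]^{d-1}$. Note that $\int_{-B}^B|F|\le2B$ and $\sigma B=\ell^2/\sqrt d$. Up to an error $R^{CK}\mathcal Me^{-\varepsilon\ell^2}$, the blocks contribute as follows.

- A block with $r_\beta>\ell$ contributes zero, by (11).
- Any other block outside $S$ contributes zero, by (11) and (12) applied in a coordinate where $|\omega_{\beta,k}|\ge\Omega+\sigma$.
- A block in $S$ contributes $H_\beta(0)=f_\beta(z_0+\xi)$, by (11) and (12) applied in each coordinate in turn.

There are at most $R^C$ blocks, so (10) yields

$$\sup_{|\xi|\le R^{-3}}|f_S(z_0+\xi)|\le R^{CK}\mathcal Me^{-\varepsilon\ell^2}.\tag{13}$$

*Step 4: isolating the dominant block.* For $j\in\alpha$ and $k\in S\setminus\alpha$, put $\Lambda_{jk}=\tau_j(z_0-c_j)-\tau_k(z_0-c_k)$. Then

$$|\operatorname{Im}\Lambda_{jk}|=R|\tau_j-\tau_k|,\qquad\operatorname{Re}\Lambda_{jk}=(\tau_j-\tau_k)(c_\alpha-c_j)+\tau_k(c_k-c_j).$$

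As $j$ and $k$ are not joined, $|\Lambda_{jk}|\ge\varepsilon R^{-7}$.

The polynomial $s\mapsto v(s)\cdot\Lambda_{jk}$ has degree at most $2d$, and its supremum on $[0,1]$ is at least $\varepsilon|\Lambda_{jk}|$. Put $L=2d+8$. By (F3), its modulus is less than $R^{-L}$ only on a subset of $[0,1]$ of measure at most $1/R$. There are at most $n^2<R$ pairs. So some $v=v(s)$ satisfies $|v\cdot\Lambda_{jk}|\ge R^{-L}$ for all of them.

Let $|z-z_0|\le R^{-L-1}$ and $w_j=-2\tau_j\,v\cdot(z-c_j)$ for $j\in S$. Then $|w_j|\le CR$, and $|w_j-w_k|\ge R^{-L}$ for $j\in\alpha$ and $k\in S\setminus\alpha$. Let $\Pi(u)=\prod_{j\in S}(u-w_j)$, and let $\Gamma$ be the boundary of the union of the discs of radius $R^{-L}/2$ about the $w_j$, $j\in\alpha$. The polynomial

$$Q(w)=\frac1{2\pi i}\oint_\Gamma\frac{\Pi(u)-\Pi(w)}{(u-w)\Pi(u)}\,du$$

has degree less than $n$ and satisfies $Q(w_j)=\mathbf 1(j\in\alpha)$ for $j\in S$. Every factor of $\Pi$ has modulus at least $R^{-L}/2$ on $\Gamma$, so the coefficients of $Q$ are bounded by $R^{Cn}$.

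By (7),

$$f_\alpha(z)=Q(d/d\zeta)\,f_S(z+\zeta v)\big|_{\zeta=0}.$$

Cauchy's estimates on the disc $|\zeta|\le R^{-4}$, together with (13), give $|f_\alpha(z)|\le R^{Cn}\mathcal Me^{-\varepsilon\ell^2}$. Since $|g_\alpha(z)|\ge\varepsilon e^{\tau_\alpha R^2}$, we obtain

$$\sup_{|z-z_0|\le R^{-L-1}}|h_\alpha(z)|\le R^{Cn}e^{-\varepsilon\ell^2}A_\alpha.$$

Finally, (8) gives $A_\alpha\le R^{Cn}e^{-\varepsilon\ell^2}A_\alpha$. This is impossible for large $R$, because $A_\alpha>0$ and $n\log R=o(\ell^2)$. ∎

*Proof of Proposition 1 for $d\ge3$.* Convolve (2) with $\varphi_{1/2}$, put $\tau_j=1/(2t_j+1)$, and absorb the normalising constants into the $a_j$. The first bound in (6) holds a.s. by (F1).

Choose $\theta$ with $d/p<\theta<1/16$. The probability that the unit cube at $z\in\mathbb Z^d\setminus\{0\}$ contains more than $|z|^\theta$ centres is at most $|z|^{-p\theta}\mathrm EN^p$, which is summable. By the Borel–Cantelli lemma, the second bound in (6) also holds a.s. Proposition 2 now shows that $\mu$ is a.s. empty. ∎

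## 4. The Poisson process as a Gaussian cluster process

We now show that Condition 1 cannot be replaced by local finiteness of the centres. The construction combines two known devices. Stopping a space–time Brownian motion redistributes Gaussian components without changing their sum, as in [15]. Cancelling low frequencies and letting the high ones decay, repeatedly, is the scheme of Lebeau and Robbiano [10] for controlling the heat equation. The additional task here is to keep the sources positive, atomic and few in number.

**Theorem 2.** *Let $d\ge1$, $\rho>0$ and $0<b_-<b_+$. There is a Gaussian GSNCP with all bandwidths in $[b_-,b_+]$ such that $Z\equiv\rho$ a.s. and $\mathrm EN^p<\infty$ for every $0<p<\frac12$.*

*Proof.* We may take $\rho=1$. Put

$$s_k=b_-^2+\frac{b_+^2-b_-^2}{k+1},\qquad\Delta_k=s_k-s_{k+1},\qquad k\ge0.$$

For a measure $\nu$ on $\mathbb R^d\times[s,\infty)$, let $T_s\nu=\int\varphi_{t-s}(\cdot-c)\,\nu(dc,dt)$, where $\varphi_0$ is the point mass at $0$. Thus $T_0\nu$ is the field generated by $\nu$.

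*Step 1: a diffuse representation.* Let $I=[0,1]^d$ and $I'=[\frac14,\frac34]^d$. Start a Brownian motion $\mathbf B$ uniformly in $I$. Let $\sigma_k$ be the minimum of $s_0-s_k$ and its hitting time of $\partial I$, and let $\pi_k$ be the law of $(\mathbf B(\sigma_k),s_0-\sigma_k)$. This is a probability measure on $I\times[s_k,s_0]$. By the strong Markov property, $T_0\pi_k=\varphi_{s_0}*\mathbf 1_I$.

On $I$, the initial density dominates the Dirichlet eigenfunction $\prod_i\sin\pi x_i$. Therefore

$$\pi_k\ge\varepsilon_0\,\mathbf 1_{I'}(c)\,dc\otimes\delta_{s_k},\qquad\varepsilon_0=2^{-d/2}e^{-d\pi^2s_0/2}.\tag{14}$$

For $k\ge1$, let $\Gamma_k=2^{k-1}\mathbb Z^d\setminus2^k\mathbb Z^d$, and let $\nu_k$ be the sum of the translates of $\pi_k$ by the points of $\Gamma_k$. Then $\nu_k$ has period $2^k$ in each coordinate, and

$$\sum_{i\le k}T_0\nu_i=1-\varphi_{s_0}*\mathbf 1_{I+2^k\mathbb Z^d}.\tag{15}$$

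*Step 2: discretisation.* Let $A$ be a large integer, and put $m_k=A4^kk^3$ and $\lambda_k=2\pi2^{-k}m_k$. We construct positive $2^k$-periodic measures $\tilde\nu_k$ on $(I+\Gamma_k)\times[s_k,s_0]$, with at most $(2m_k+1)^d$ atoms per period and no other mass, such that the signed measure

$$e_k=\sum_{i\le k}T_{s_k}(\nu_i-\tilde\nu_i)$$

has Fourier coefficients $\hat e_k(\xi)=0$ for $\|\xi\|_\infty\le\lambda_k$. Coefficients are normalised per unit volume.

Once this holds, $\hat e_k(0)=0$ shows that $e_k$ is a difference of two positive measures with the same mass per unit volume. This mass is at most $1$, so $|\hat e_k|\le2$ at all frequencies.

Put $e_0=0$, and suppose that the construction has been made up to level $k$. Write $L=2^{k+1}$ and $m=m_{k+1}$. Let $\mathcal T$ be the space of real $L$-periodic trigonometric polynomials of degree at most $m$ in each variable; its dimension is $(2m+1)^d$. Fix $z\in\Gamma_{k+1}$.

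On an interval of length $\frac12$, the modulus of a function is at most twice its mean on a subset of measure at least $\frac14$. Applying (F4) in each variable in turn therefore gives

$$\|q\|_\infty\le(CL)^{2md}\int_{I'+z}|q|,\qquad q\in\mathcal T.$$

For $k\ge1$, every Fourier coefficient of $\varphi_{\Delta_k}*e_k$ has modulus at most $2e^{-\Delta_k\lambda_k^2/2}$. Since $\Delta_k$ is of order $k^{-2}$, it follows that

$$\begin{aligned}\Big|\int_{[0,L)^d}q\,(\varphi_{\Delta_k}*e_k)\Big|&\le2L^d(2m+1)^d(CL)^{2md}e^{-\Delta_k\lambda_k^2/2}\int_{I'+z}|q|\\&\le\exp\{(C_1A-\varepsilon_1A^2)4^kk^4\}\int_{I'+z}|q|,\end{aligned}$$

where $C_1,\varepsilon_1>0$ depend on neither $k$ nor $A$. Fix $A$ so large that the last exponential is at most $\varepsilon_0$ for every $k\ge1$.

By the Hahn–Banach theorem, there is a function $h$ on $I'+z$, with $|h|\le\varepsilon_0$, such that

$$\int_{I'+z}qh=\int_{[0,L)^d}q\,(\varphi_{\Delta_k}*e_k),\qquad q\in\mathcal T.$$

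For $k=0$, take $h=0$. Extend $h$ by zero to the rest of a period, and then periodically. By (14), the measure $\nu'=\nu_{k+1}+h\,dc\otimes\delta_{s_{k+1}}$ is positive.

We now use Tchakaloff's theorem (see [1]). Given a finite positive measure on a compact metric space and a $D$-dimensional space of real continuous functions containing the constants, some positive combination of at most $D$ point masses in its support has the same integrals. Apply this to $\nu'$ on the torus of period $L$ times $[s_{k+1},s_0]$, with the functions

$$(c,t)\mapsto\varphi_{t-s_{k+1}}*q(c),\qquad q\in\mathcal T,$$

and call the periodic extension of the result $\tilde\nu_{k+1}$. Then

$$e_{k+1}=(\varphi_{\Delta_k}*e_k-h)+T_{s_{k+1}}(\nu'-\tilde\nu_{k+1}),$$

and both terms annihilate $\mathcal T$. This completes the induction.

Since $s_k\ge b_-^2$, summing the Fourier series gives

$$\Big\|\sum_{i\le k}T_0(\nu_i-\tilde\nu_i)\Big\|_\infty=\|\varphi_{s_k}*e_k\|_\infty\le C2^{kd}e^{-b_-^2\lambda_k^2/4}\longrightarrow0.\tag{16}$$

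*Step 3: stationarity and moments.* Take $Y_k$ uniform on $\mathbb R^d/2^k\mathbb Z^d$, with $Y_{k+1}\equiv Y_k$ modulo $2^k\mathbb Z^d$ for every $k$. The law of this sequence is unchanged when a fixed vector is added to every term. Translate $\tilde\nu_k$ by $Y_k$ and sum over $k$. For each atom $(c,t)$ of the sum, of mass $\gamma$, put the point $(c,\sqrt t,\gamma)$ in $\Phi$. Then $\Phi$ is stationary, and its bandwidths lie in $[b_-,b_+]$.

The sets $I+Y_k+2^k\mathbb Z^d$ decrease with $k$, and meet a given bounded set with probability $O(2^{-kd})$. So their intersection is a.s. empty. For $i\le k$, translating $\tilde\nu_i$ by $Y_i$ is the same as translating it by $Y_k$. Hence (15) and (16) show that a.s. $Z(x)=1$ for all $x$.

Level $k$ has a centre in $[0,1)^d$ with probability $O(2^{-kd})$, and it never has more than $(2m_k+1)^d$ there. For $0<p<\frac12$, subadditivity of $x\mapsto x^p$ gives

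$$\mathrm EN^p\le C\sum_{k\ge1}2^{-kd}(4^kk^3)^{dp}<\infty.\qquad∎$$

**Remark 2.** Two disjoint bandwidth intervals give two different laws of $\Phi$ with the same Poisson process $X$. So, in every dimension, Theorem 1 fails if Condition 1 is replaced by the finiteness of all moments of $N$ of order less than $\frac12$.

## 5. Concluding remarks

Let $p_d$ be the infimum of those $p$ for which Gaussian GSNCPs with $\mathrm EN^p<\infty$ are identifiable. Theorems 1 and 2 give

$$p_1=\tfrac12,\qquad\tfrac12\le p_2\le1,\qquad\tfrac12\le p_d\le16d\quad(d\ge3).$$

The bound $16d$ comes from the method. In particular, we have not determined whether finite intensity of the centres suffices when $d\ge3$, although the models of Example 1 are covered in all dimensions.

Three further problems are left open: (i) the value of $p_d$ for $d\ge2$; (ii) a description of the kernels for which an analogue of Theorem 1 holds, given that Example 2 excludes the uniform kernel on the line; and (iii) rates for estimating the law of $\Phi$ from $X$ in a growing window, about which our results say nothing.
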